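# An Exact Convergence Criterion and Trajectory Length Bounds for a Recurrent Neural Network for Linear Programming

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang proposed a recurrent neural network for linear programming and stated that its activation state converges for a logistic activation and an exponentially decaying threshold. This paper strengthens that theorem in two ways, for any constraint matrix without zero columns. First, among bounded continuous thresholds, those that give convergence for all bounded nondecreasing Lipschitz activations and all initial states are characterized exactly. Second, for locally Lipschitz thresholds, the trajectory length is bounded in terms of the activation range, the variation of the threshold, and the sign changes of finitely many linear forms in the threshold. The constant depends only on the constraint matrix. For Wang's threshold, the resulting bound is independent of the cost, the right-hand side, the gains, the decay rate, the shape of the activations, and the initial state. An example shows that the constant can be exponential in the number of neurons.**

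## I. Introduction

An analog network solves a linear program by settling to a state that represents a solution. Its activation functions and thresholds are realized only approximately. It is therefore useful to know which thresholds make the network settle whatever the activations are, and how far the state can travel before it settles.

Following Tank and Hopfield [1], Wang [2] introduced a network with constant weights and a decaying threshold. The main theorem of [2] states that the activation state converges from every initial state, and a second theorem states that the limit is feasible. The argument exhibits a decreasing energy function. Since the feasible points are generally not isolated, this alone does not single out a limit.

Stronger convergence results have since been obtained for related systems. Forti and Tesi [3] prove that trajectories of analytic networks have finite length, and Forti, Nistri, and Quincampoix [4] do so for exact-penalty programming networks. Wang's network is a nonautonomous mirror flow. In the autonomous case, Alvarez, Bolte, and Brahic [5] prove convergence for convex programs. Chen, Fan, and So [6] obtain finite length without convexity, under regularity hypotheses. For diagonal linear networks, H. Wang, Ghosal, and Mazumder [7] relate the limit to an entropy-regularized linear program, and Pesme and Flammarion [8] bound the length independently of the initialization scale. Gupta, Balakrishnan, and Ramdas [9] bound the length of Euclidean gradient flows.

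The closest earlier length bound is that of Güntürk and Thao [10] for relaxed projections onto linear subspaces, which Bauschke and Tung [11] extend to polyhedral cones. For hyperplanes, it is the discrete counterpart of a constant threshold that has no cost term. All these results concern a fixed problem. For vanishing cost terms, Attouch and Czarnecki [12] and Chizat [13] treat scalar schedules in Hilbert and entropic geometry, respectively.

This paper allows both the threshold vector and the activations to be general. Theorem 1 gives a necessary and sufficient condition on a bounded continuous threshold for convergence with all bounded nondecreasing Lipschitz activations. Theorem 2 gives a length bound for locally Lipschitz thresholds, with a constant that depends only on the constraint matrix. To my knowledge, neither result has appeared before. We describe the network, derive three estimates, prove the theorems, and examine their sharpness through examples.

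## II. Problem Statement

The linear program is

$$\text{minimize } c^Tv\quad\text{subject to}\quad Av=b,\quad 0\le v_i\le v_{\max}\quad(i=1,\dots,n),\tag{1}$$

where $A\in\mathbf R^{m\times n}$ and $m\le n$. Throughout, the columns $a_1,\dots,a_n$ of $A$ are nonzero. The feasible set is denoted by $\hat V$ and is assumed nonempty only where stated. We write $Q=A^TA$, and $A_S$ for the submatrix with columns in $S$.

An *elementary vector* is a unit vector in $\ker A$ with minimal support. It is determined up to sign by its support, so there are finitely many. A vector $d$ *conforms* to $x$ if $d_ix_i>0$ whenever $d_i\ne0$. Every nonzero $x\in\ker A$ is a positive combination of elementary vectors that conform to $x$ [14].

Norms are Euclidean. For a function $x$ on an interval $I$, put

$$\operatorname{osc}_Ix=\sup_{s,t\in I}\|x(t)-x(s)\|,\qquad \operatorname{var}_Ix=\int_I\|\dot x\|\,dt.$$

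Thus $\operatorname{var}_Ix$ is the length of the curve $x$. For $I=[s,t]$, put $\Delta_Ix=x(t)-x(s)$. The subscript is omitted when the interval is clear.

## III. Network Configuration

The network of [2] is

$$\dot u=-\alpha A^T(Av-b)-\beta e^{-\eta t}c,\qquad v_i=\frac{v_{\max}}{1+e^{-\xi u_i}},\tag{2}$$

with positive $\alpha,\beta,\eta,\xi$. We study the more general state equations

$$\dot u=\theta(t)-Qv,\qquad v_i=g_i(u_i),\qquad t\ge0.\tag{3}$$

The threshold $\theta$ is continuous. The activations $g_i$ are *admissible*, meaning bounded, nondecreasing, and Lipschitz. They may differ between neurons and may be constant. Solutions are unique and exist for all $t\ge0$. The activation state lies in the box $V=\prod_i[\inf g_i,\sup g_i]$, whose longest edge has length $v_{\max}$. After time is rescaled, (2) is an instance of (3) with

$$\theta(t)=A^Tb-\epsilon(t)c\tag{4}$$

and $\epsilon(t)=(\beta/\alpha)e^{-\eta t/\alpha}$.

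Three properties of (3) will be used. First, let $z=\theta-Qv$, and let $L$ be a Lipschitz constant of the activations. Then

$$\dot v=D(t)z\quad\text{almost everywhere},\tag{5}$$

where $D$ is measurable and diagonal with $0\le D_{ii}\le L$.

Second, for every $d\in\ker A$,

$$d^T[u(t)-u(s)]=\int_s^td^T\theta.\tag{6}$$

For an elementary vector $d$, the function $d^T\theta(t)$ is called a *drift*. An interval is *unidirectional* if no drift takes both positive and negative values on it.

Third, the neurons in any set $S$ form a *subnetwork* of type (3), with matrix $A_S$ and threshold

$$\theta_S-A_S^TA_{S^c}v_{S^c}.\tag{7}$$

Its drifts are among those of the whole network.

Replacing $A$ by $A/\|A\|$ and $\theta(t)$ by $\theta(t/\|A\|^2)/\|A\|^2$ only rescales time. In the proofs we therefore assume $\|A\|\le1$. We fix $\kappa\ge1$ such that

$$\|y\|\le\kappa\|A_S^Ty\|\quad\text{for all }S\text{ and all }y\in\operatorname{range}A_S.\tag{8}$$

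## IV. Structural Estimates

The constants in this section depend only on $A$ and are valid for all its column submatrices. The first estimate is a forced, continuous-time relative of the inequalities for products of projections in [15].

*Lemma 1:* Let $v$ be Lipschitz and $\theta$ continuous on a compact interval, and let $z=\theta-Qv$. Suppose that $z_i\dot v_i\ge0$ almost everywhere for each $i$, and define the dissipation $\mathcal D=\int z^T\dot v$. Then

$$\operatorname{osc}z\le P\big(\sqrt{\mathcal D}+\operatorname{osc}\theta\big),\qquad P=(7\sqrt n\,\kappa)^n+2.$$

*Proof:* Put $P_k=(7\sqrt n\,\kappa)^k$ and let $\tau>0$. We first prove the following claim by induction on $k=|S|$. Let $x$ be Lipschitz, let $\vartheta$ be continuous with $\operatorname{osc}\vartheta\le\tau$, and put $\zeta=\vartheta-A_S^TA_Sx$. If $\dot x_i=0$ almost everywhere on $\{|\zeta_i|>\tau\}$ for each $i$, then $\operatorname{osc}(A_Sx)\le P_k\tau$.

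The case $k=0$ is trivial. Suppose that $|\zeta_j(t_0)|>(P_{k-1}+2)\tau$ for some $j$ and $t_0$. On the maximal interval around $t_0$ where $|\zeta_j|>\tau$, the coordinate $x_j$ is constant. There the induction hypothesis gives $\operatorname{osc}(A_Sx)\le P_{k-1}\tau$, and hence $\operatorname{osc}\zeta_j\le(P_{k-1}+1)\tau$. Thus $|\zeta_j|$ cannot reach $\tau$, the maximal interval is the whole interval, and the claim holds.

If there are no such $j$ and $t_0$, then (8) gives

$$\operatorname{osc}(A_Sx)\le\kappa(\operatorname{osc}\zeta+\tau)\le\kappa\big[2\sqrt n(P_{k-1}+2)+1\big]\tau\le P_k\tau.$$

This proves the claim.

Now take $\tau>\sqrt{\mathcal D}+\operatorname{osc}\theta$. Write $v=x+x'$, where $\dot x'_i=\dot v_i$ on $\{|z_i|>\tau\}$ and $\dot x'_i=0$ elsewhere. Then $\operatorname{var}x'\le\mathcal D/\tau\le\sqrt{\mathcal D}$. The claim applies with $\vartheta=\theta-Qx'$ and $\zeta=z$, and gives $\operatorname{osc}z\le(P_n+1)\tau$. ■

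The next estimate is a continuous-time form of the boundedness theorem for successive projections of Aharoni, Duchet, and Wajnryb [16] and Meshulam [17]. The idea of dividing time into blocks comes from that literature.

*Lemma 2:* There is a constant $R$ with the following property. Let $\dot x=D(t)[e(t)-Qx]$ on $[s,t]$, where $D\ge0$ is diagonal, measurable, and bounded, and $e$ is measurable with $\|e\|\le\rho$. Then

$$\|Ax(t)\|\le\|Ax(s)\|+R\rho.$$

*Proof:* The vector $r=Ax$ solves $\dot r=-ADA^Tr+ADe$ in $\operatorname{range}A$. The transition operator of this linear equation is nonexpansive. It therefore suffices to bound the response from $r(s)=0$ when $\rho=1$. We construct a bound $R_k$ for submatrices with $k$ columns, starting with $R_0=0$.

Let $\gamma=1/(2\sqrt n\kappa P)$. Divide time into consecutive blocks, ending each when the norm of its transition operator on $\operatorname{range}A$ has fallen to $\sqrt{1-\gamma^2}$. The last block may be incomplete. There are finitely many blocks because $D$ is bounded.

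Each block has a solution $x^0$ of the unforced equation for which $\|Ax^0\|^2$ starts at 1 and ends at no less than $1-\gamma^2$. With $z^0=-Qx^0$, its dissipation satisfies

$$\int\sum_iD_{ii}(z_i^0)^2\le\gamma^2/2.$$

Lemma 1 gives $\operatorname{osc}z^0\le P\gamma$. By (8), some coordinate $j$ initially satisfies $|z_j^0|\ge2P\gamma$. Hence $|z_j^0|\ge P\gamma$ throughout the block, and $\int D_{jj}\le1$.

On this block, let $r$ be the response from zero, and let $r^1$ be the response from zero when $D_{jj}$ is replaced by 0. Then $\|r^1\|\le R_{k-1}$ and

$$\frac d{dt}(r-r^1)=-ADA^T(r-r^1)+a_jD_{jj}(e_j-a_j^Tr^1).$$

Thus $\|r\|\le2R_{k-1}+1$. Each later complete block contracts this contribution by $\sqrt{1-\gamma^2}$. Summing the geometric series shows that $R_k=(2R_{k-1}+1)(1+2/\gamma^2)$ is sufficient. ■

The last estimate uses the fact that $v_i$ is a function of $u_i$, which is stronger than (5).

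*Lemma 3:* There is a constant $H\ge\sqrt n$ with the following property. For every compact unidirectional interval $I$ there is a vector $f$, with $\|f\|\le H$, such that every solution of (3) satisfies

$$\|\Delta_Jv\|\le f^T\Delta_Jv+H\|Q\Delta_Jv\|\tag{9}$$

on every compact subinterval $J$ of $I$.

*Proof:* Every $x\in\mathbf R^n$ has a decomposition

$$x=\sum_k\lambda_kd^k+x^\circ,\qquad\lambda_k>0,\qquad\|x^\circ\|\le\sqrt n\,\kappa^2\|Qx\|,\tag{10}$$

where the $d^k$ are elementary and conform to $x$. To obtain it, repeatedly subtract the largest multiple of a conforming elementary vector that reverses no sign. The support shrinks at each step. The process ends at a vector $x^\circ$ to which no nonzero vector of $\ker A$ conforms.

By Gordan's alternative, the inequalities $\operatorname{sgn}(x_i^\circ)a_i^Ty\ge1$, for $x_i^\circ\ne0$, are solvable. Their least-norm solution lies in the span of the columns with tight inequalities, so $\|y\|\le\sqrt n\kappa$ by (8). Consequently,

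$$\|x^\circ\|\le y^TAx^\circ=y^TAx\le\sqrt n\kappa^2\|Qx\|.$$

Next, let $f$ be the least-norm solution of the following system, in which $d$ ranges over the elementary vectors:

$$f^Td\ge1\ \text{ if }\int_Id^T\theta>0,\qquad f^Td=0\ \text{ if }\int_Id^T\theta=0.\tag{11}$$

A large multiple of $\int_I\theta$ solves (11). Only finitely many such systems arise from $A$ and its column submatrices, so $\|f\|\le H_0$ for a constant $H_0$. Put $H=(H_0+1)\sqrt n\kappa^2$.

Apply (10) to $x=\Delta_Jv$. Since the activations are nondecreasing, each $d^k$ also conforms to $\Delta_Ju$. By (6), its drift has a positive integral over $J$. The integral over $I$ is then positive because $I$ is unidirectional. Hence $f^Td^k\ge1$, and

$$\|x\|\le\sum_k\lambda_k+\|x^\circ\|\le f^T(x-x^\circ)+\|x^\circ\|\le f^Tx+H\|Qx\|.\qquad\blacksquare$$

## V. Asymptotic Properties

We establish the convergence criterion, then the length bound, and finally their consequences for (1).

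*Theorem 1:* Let $\theta$ be bounded and continuous. The activation state of (3) converges for all admissible activations and all initial states if and only if both of the following hold.

(i) There is a vector $\bar\theta$ such that $\int_t^{t+h}\theta\to h\bar\theta$ as $t\to\infty$, for every $h>0$.

(ii) For every elementary vector $d$, the integral $\int_0^td^T\theta$ has a limit in $[-\infty,+\infty]$.

Under (i) alone, $Av(t)\to Av^*$, where $v^*$ minimizes $F(v)=\frac12v^TQv-\bar\theta^Tv$ over $V$.

*Proof:* *Convergence of $Av$ under (i).* All minimizers of $F$ over $V$ have the same image under $A$, by strict convexity of the squared norm. Put

$$w(t)=\int_0^1\!\!\int_t^{t+h}[\theta(s)-\bar\theta]\,ds\,dh.$$

Then $w\to0$ by dominated convergence, and $\dot w+\theta=\int_t^{t+1}\theta\to\bar\theta$. Since $g(u+w)-g(u)\to0$, we may replace $u$ by $u+w$ and assume that

$$\dot u=-\nabla F(v)+e(t),\qquad v=g(u),\qquad e(t)\to0.$$

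For a minimizer $v^*$, define

$$B(t)=\sum_i\int_{u_i(0)}^{u_i(t)}[g_i(\sigma)-v_i^*]\,d\sigma.$$

We have $\liminf B(t)/t\ge0$, because $u(t)=O(t)$ and $\inf g_i\le v_i^*\le\sup g_i$. Convexity gives

$$\dot B=(v-v^*)^T[e-\nabla F(v)]\le-[F(v)-F(v^*)]+o(1).$$

It follows that $\liminf F(v(t))=F(v^*)$. We can therefore choose the minimizer so that $v(s_k)\to v^*$ along some sequence $s_k\to\infty$.

Put $x=v-v^*$, $p=\nabla F(v^*)$, and $S=\{i:p_i=0\}$. Choose $\delta>0$ with $2\delta<|p_j|$ for all $j\notin S$. Let

$$\rho_k=\|x(s_k)\|+\sup_{t\ge s_k}\|e(t)\|,$$

and take $k$ so large that $(R+2)\rho_k<\delta$.

Starting at $s_k$, and for as long as $\|Ax\|\le\delta$, each $\dot u_j$ with $j\notin S$ has the sign of $-p_j$. By optimality, $v_j^*$ is the endpoint of the range of $g_j$ in that direction. Thus $|x_j|$ does not increase. The other coordinates satisfy

$$\dot x_S=D_S\big[e_S-A_S^TA_{S^c}x_{S^c}-A_S^TA_Sx_S\big],$$

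where $D_S$ is the corresponding block of $D$ and the forcing has norm at most $\rho_k$. Lemma 2 gives $\|Ax\|\le(R+2)\rho_k<\delta$. By continuity, this bound holds for all $t\ge s_k$. Since $\rho_k\to0$, we obtain $Ax\to0$.

*Sufficiency.* Suppose that $v(t)$ has distinct limit points $v'$ and $v''$. Their difference lies in $\ker A$, so some elementary vector $d$ conforms to $v''-v'$. For each $i$ in its support, choose real numbers $p_i,q_i$ such that

$$d_iv_i'<d_ig_i(p_i)<d_ig_i(q_i)<d_iv_i''.$$

Monotonicity of the activations gives

$$\liminf d^Tu(t)\le\sum_{d_i\ne0}d_ip_i<\sum_{d_i\ne0}d_iq_i\le\limsup d^Tu(t).$$

This contradicts (ii) and (6).

*Necessity of (i).* Fix $i$ and take $g_j=0$ for $j\ne i$. Let $g_i$ be the identity clipped to $[-r,r]$, where $r>\sup|\theta_i|/Q_{ii}$, and start at $u=0$. Then $v_i=u_i$ at all times, so $u_i$ has a limit $\bar u_i$. Hence

$$\int_t^{t+h}\theta_i=u_i(t+h)-u_i(t)+Q_{ii}\int_t^{t+h}u_i\longrightarrow hQ_{ii}\bar u_i.$$

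*Necessity of (ii).* Let $d$ be elementary with support $S$. If $d^T\bar\theta\ne0$, then (i) implies that $\int_0^td^T\theta$ has an infinite limit.

Otherwise $\bar\theta_S=A_S^TA_Sv_S^\circ$ for some $v^\circ$ supported on $S$, because $d_S$ spans $\ker A_S$. Take $g_i=v_i^\circ+\tanh$ on $S$ and $g_i=0$ elsewhere. Then $v^\circ$ minimizes $F$ over $V$. By the first part of the proof, the limit of $v$ equals $v^\circ+\lambda d$ for some $\lambda$. Thus $\tanh u_i\to\lambda d_i$ for $i\in S$. Each $d_iu_i$ has a limit, possibly infinite, with the sign of $\lambda$. Their sum therefore has a limit, and (6) gives (ii). ■

The threshold (4) satisfies (i) and (ii) whenever $\epsilon$ is continuous, nonnegative, and convergent. Theorem 1 therefore contains the convergence theorem of [2], and it does not require feasibility.

*Theorem 2:* There are constants $K$ and $K'$, depending only on $A$, with the following properties. Let $\theta$ be locally Lipschitz, and let $I$ be an interval that can be divided into $N$ unidirectional intervals. For all admissible activations and all initial states,

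$$\operatorname{var}_Iv\le K\big(N\operatorname{osc}_Iv+\operatorname{var}_I\theta\big).\tag{12}$$

If, in addition, every $\theta_i$ is monotone on $I$, then

$$\operatorname{var}_Iv\le K'Nv_{\max}.\tag{13}$$

If the entries of $A$ are integers of absolute value at most $U$, both constants can be taken to be $(2nU)^{O(n^3)}$.

*Proof:* It suffices to prove (12) for a compact unidirectional interval $I$. In the spirit of the induction over subspaces in [10], we construct a constant $K_k\ge1$ for networks with $k$ of the columns of $A$. Let $K_0=1$. Write $T_J=\operatorname{var}_J\theta$ and $X=\operatorname{osc}_Iv+T_I$. We may assume $X>0$.

*Step 1: Removing a monotone neuron.* Suppose that some $z_j$ does not take both signs on a subinterval $J$. Then $v_j$ is monotone, so $\operatorname{var}_Jv_j\le\operatorname{osc}_Jv$. The threshold (7) of the remaining neurons has variation at most $T_J+\operatorname{osc}_Jv$. The induction hypothesis gives

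$$\operatorname{var}_Jv\le3K_{k-1}(\operatorname{osc}_Jv+T_J).\tag{14}$$

If this applies to $J=I$, we are done. Otherwise every $z_j$ vanishes somewhere in $I$. Since $\operatorname{osc}_Iz\le X$, we then have $\|z\|\le\sqrt nX$ throughout $I$.

*Step 2: Estimates on subintervals.* Take $f$ from Lemma 3 and put $\phi=f^Tv/H$. Then $\operatorname{osc}_I\phi\le\operatorname{osc}_Iv$. Since $Qv=\theta-z$, (9) yields

$$\Delta_J\phi\ge-\|\Delta_Jz\|-T_J,\tag{15}$$

$$\operatorname{osc}_Jv\le H(\Delta_J\phi+3\operatorname{osc}_Jz+T_J).\tag{16}$$

For (16), cut $J$ at two times that realize $\operatorname{osc}_Jv$ and add (9) over the three parts. Summing (16) over any finite partition of $I$ gives

$$\sum_J\operatorname{osc}_Jv\le H\Big(X+3\sum_J\operatorname{osc}_Jz\Big).\tag{17}$$

For $J=[s,t]$, integration by parts shows that the dissipation $\mathcal D_J\ge0$ satisfies

$$\begin{aligned}\mathcal D_J+\tfrac12\|A\Delta_Jv\|^2&=z(s)^T\Delta_Jv+\int_s^t\dot\theta(\sigma)^T[v(t)-v(\sigma)]\,d\sigma\\&\le(\|z(s)\|+T_J)\operatorname{osc}_Jv.\end{aligned}\tag{18}$$

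*Step 3: Division into epochs.* Fix $0<\tau\le X$, and put $\nu=\|z\|+\tau$ and $M=192H$. Divide $I$ into consecutive *epochs*. An epoch that starts with $\nu=a$ ends as soon as $\nu=a/2$, or $\nu=Ma$, or the variation of $\theta$ within it reaches $a$, or $I$ ends. There are finitely many epochs, since $a\ge\tau$ and both $z$ and $\theta$ are Lipschitz.

On an epoch $E$, we have $a/2\le\nu\le Ma$, $\operatorname{osc}_Ez\le2Ma$, and $T_E\le a$. Let $a'$ be the final value of $\nu$. We claim that every epoch except possibly the last satisfies

$$a\le\Delta_E\phi+6(a-a')+9MT_E.\tag{19}$$

There are three cases.

- If $a'=a/2$, then (15) gives $\Delta_E\phi\ge-2a-T_E$, while $6(a-a')=3a$.
- If $T_E=a$, then (15) gives $\Delta_E\phi\ge-(2M+1)a$. The right side of (19) is at least $(M+5)a$.
- If $a'=Ma$, then $\|A\Delta_Ev\|\ge\|Q\Delta_Ev\|\ge(M-2)a\ge Ma/2$. By (18), $\operatorname{osc}_Ev\ge M^2a/16=12HMa$. Then (16) gives $\Delta_E\phi\ge6Ma-T_E$, so the right side of (19) is at least $6a$.

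Let $a_E$ be the starting value of $\nu$ on $E$. Sum (19) over all epochs but the last. The differences $a-a'$ telescope, and the resulting negative term also accounts for the starting value of the last epoch. The first starting value is at most $2\sqrt nX$. Together with (17), this gives

$$\sum_Ea_E\le(9M+12\sqrt n)X\le10MX,\qquad\sum_E\operatorname{osc}_Ev\le61HM^2X.\tag{20}$$

*Step 4: Division into pieces.* In an epoch $E$, put $h=a_E/(4\sqrt n)$. Divide $E$ into finitely many *pieces*, ending each when $z$ has moved a distance $h$ from its value at the start of the piece, or when $E$ ends. Every piece $J$ has $\operatorname{osc}_Jz\le2h$.

For each piece except possibly the last, Lemma 1 gives $h\le P(\sqrt{\mathcal D_J}+T_J)$. By the arithmetic–geometric mean inequality,

$$h\le P^2\mathcal D_J/h+2PT_J.$$

Also, (18) gives $\mathcal D_E\le2a_E\operatorname{osc}_Ev$. Therefore

$$\sum_{J\subseteq E}\operatorname{osc}_Jz\le2a_E+16\sqrt nP^2\operatorname{osc}_Ev+4PT_E.$$

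Sum over the epochs using (20), and apply (17) to the partition into all pieces. For an absolute constant $C_0\ge1$, we obtain

$$\sum_J(\operatorname{osc}_Jv+T_J)\le C_0\sqrt nP^2H^4X.\tag{21}$$

*Step 5: Completing the induction.* If $\|z\|\ge a_E/4$ at the start of a piece, some coordinate has $|z_j|\ge h$ there. It does not take both signs on the piece, so (14) applies.

Otherwise $\tau>a_E/4$, because $\nu\ge a_E/2$. Then $\|z\|\le2\tau$ on the piece, and (5) gives $\|\dot v\|\le2L\tau$. Combining the two cases with (21),

$$\operatorname{var}_Iv\le3C_0\sqrt nP^2H^4K_{k-1}X+2L\tau|I|.$$

Letting $\tau\to0$ removes the dependence on $L$. This proves (12) with $K=(3C_0\sqrt nP^2H^4)^n$.

*Step 6: Monotone thresholds.* Each $(Qv)_i$ stays in a closed interval $\Omega_i$ of length at most $\sqrt n\,v_{\max}$. Refine the given division of $I$ at the times when some $\theta_i$ enters or leaves $\Omega_i$. This produces at most $N+2n$ intervals.

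On one of them, let $S$ be the set of indices for which $\theta_i\in\Omega_i$ throughout. The other neurons are monotone, so their total variation is at most $nv_{\max}$. The threshold (7) has variation at most $(n^{3/2}+n)v_{\max}$. Applying (12) to the subnetwork bounds the length of $v$ on this interval by $4n^{3/2}Kv_{\max}$. Hence (13) holds with $K'=12n^{5/2}K$.

*Step 7: Integer matrices.* For a nonzero integer matrix $B$, the product of the squared nonzero singular values is a positive integer. If its rank is at most $n$, each such singular value is therefore at least $\|B\|^{1-n}$. After normalization of $A$, this allows $\kappa\le(nU)^n$.

Elementary vectors are proportional to integer vectors whose entries are minors of $A$, of size at most $(nU)^n$. The least-norm solution of (11) lies in the span of its tight constraints. The same singular value estimate, applied to those constraints, gives $H_0\le(2nU)^{O(n^2)}$. Thus $P,H\le(2nU)^{O(n^2)}$, and the stated bounds follow. ■

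*Corollary 1:* Let the threshold be (4), with $\epsilon$ nonnegative, monotone, and locally Lipschitz. For all $b,c$, all admissible activations, and all initial states,

$$\int_0^\infty\|\dot v\|\,dt\le K'v_{\max}.\tag{22}$$

In particular, (22) holds for (2), whatever $\alpha,\beta,\eta,\xi$ are. If the neurons have individual thresholds $\theta_i=a_i^Tb-\beta_ic_ie^{-\eta_it}$, it holds with $n2^nK'$ in place of $K'$.

*Proof:* In the first case, the drifts are $-\epsilon(t)c^Td$, so $N=1$. In the second, each drift is a sum of at most $n$ real exponentials. It either vanishes identically or has at most $n-1$ zeros. There are at most $2^n$ elementary vectors up to sign, so $N\le n2^n$. Now apply (13). ■

We return to the linear program. Part (b) below uses the familiar slow-decay condition of [12], [13]. Part (c) shows that optimal solutions are stable with a gain that does not depend on the activations.

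*Theorem 3:* Suppose that $\hat V\ne\emptyset$, and that the activations are admissible with $V=[0,v_{\max}]^n$. Let the threshold be (4), where $\epsilon$ is locally Lipschitz and nonincreasing with limit 0.

(a) The state converges to a point $\bar v\in\hat V$.

(b) If $\int_0^\infty\epsilon=\infty$, then $\bar v$ is optimal.

(c) There is a constant $K''$, depending only on $A$, such that for every optimal solution $v^*$ and every $s\ge0$,

$$\int_s^\infty\|\dot v\|\,dt\le K''\big(\|v(s)-v^*\|+\epsilon(s)\|c\|\big).$$

*Proof:* (a) Apply Theorem 1. Here $F$ differs from $\frac12\|Av-b\|^2$ by a constant, so its minimizers over $V$ are the feasible points.

(b) Let $v^*$ be optimal. If $\bar v$ is not optimal, some elementary vector $d$ conforms to $v^*-\bar v$ and has $c^Td<0$. By (6), $d^Tu\to+\infty$. However, $d_i>0$ implies $\bar v_i<v_{\max}$, so $u_i$ is bounded above. Likewise, $d_i<0$ implies that $u_i$ is bounded below. This is a contradiction.

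(c) Put $x=v-v^*$ and $\delta=\|x(s)\|+\epsilon(s)\|c\|$. Lemma 2 gives $\|Ax(t)\|\le(1+R)\delta$ for $t\ge s$. Take $f$ from (11) for the interval $[s,t]$.

An elementary vector $d$ that conforms to $x(t)$ is a feasible direction at $v^*$. Thus $c^Td\ge0$, and (11) gives $f^Td\le0$. By (10), $f^Tx(t)\le H\|Qx(t)\|$. Substitution in (9) yields

$$\|v(t)-v(s)\|\le4H(1+R)\delta.$$

Since $\operatorname{var}_{[s,\infty)}\theta\le\delta$, the result follows from (12). ■

The exponential schedule in (2) does not meet the condition in (b), and the exact optimality asserted in [2] generally fails. Suppose that $\hat V$ contains an interior point $v^\circ$ of $V$. By (6), $(v^\circ-\bar v)^Tu(t)$ is bounded. A coordinate with $\bar v_i\in\{0,v_{\max}\}$ would contribute a term tending to $-\infty$, while the other coordinates contribute bounded terms. Hence $\bar v$ is interior to $V$, and it is optimal only if the cost is constant on $\hat V$. This agrees with the entropy-regularized limits found in [7], [13].

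## VI. Illustrative Examples

*Example 1 (a vanishing perturbation that prevents convergence):* Take $A=(1\ \ 1)$, $b=1$, and the logistic activation with $v_{\max}=1$. Put

$$\psi(t)=\sin\ln(1+t),\qquad\theta(t)=A^Tb+\dot\psi(t)(1,-1)^T.$$

This threshold has finite variation and tends to $A^Tb$, but it violates (ii). The function $u=(\psi,-\psi)^T$ solves (3). Its activation state is always feasible and does not converge. Between consecutive sign changes of the drift, $v_1$ moves by $\tanh(\xi/2)$. The linear dependence on $N$ in (12) therefore cannot be improved.

*Example 2 (the variation term):* Take $A=1$, a logistic activation $g$, and $\theta(t)=\cos t+g(\sin t)$. Then $u=\sin t$ solves (3). There are no elementary vectors, so $N=1$. The variations of $v$ and $\theta$ on $[0,t]$ both grow linearly in $t$, while $v$ stays bounded. Thus the linear dependence on $\operatorname{var}\theta$ in (12) is also necessary.

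*Example 3 (exponential length in the original network):* We use the Klee–Minty cube, whose exponential shadow is described in [18]. For $k\ge2$, take variables in $[0,1]$ subject to

$$3x_j-x_{j-1}-3y_j=0,\qquad3x_j+x_{j-1}+3y_j'=3,\qquad j=2,\dots,k.$$

There are $n=3k-2$ variables. The point $x_j=1/2$, $y_j=y_j'=1/3$ is feasible and interior to $V$. Define $c^Tv=x_k$ and $c_0^Tv=-\sum_{j=1}^k6^{j-k}x_j$.

Consider the cost $c_0+\gamma c$ for $0\le\gamma\le2$. Minimizing $px_j$ over $x_{j-1}/3\le x_j\le1-x_{j-1}/3$ gives $\min(p,0)+|p|x_{j-1}/3$. Eliminating $x_k,\dots,x_2$ in turn leaves $x_1$ with the coefficient

$$6^{1-k}\,\Lambda^{k-1}(\gamma-1),\qquad\Lambda(y)=2|y|-1,$$

where the power denotes iteration. At the points $\gamma_l=2^{2-k}l$, for $l=0,\dots,2^{k-1}$, this coefficient alternates in sign. The optimal value of $x_1$ accordingly alternates between 0 and 1.

Run (2) with $\beta=3$, $\eta=1$, and $\alpha=\xi$. Let

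$$\Psi(v)=\sum_i\big[v_i\ln v_i+(1-v_i)\ln(1-v_i)\big],$$

so that $u=\nabla\Psi(v)/\xi$. Start at the minimizer of $c_0^Tv+\Psi(v)/\xi$ over $\hat V$. This point is interior to $V$, since $\Psi$ has infinite slope at the boundary. The optimality condition at time 0 and (2) give

$$u(t)\in-[c_0+\gamma(t)c]+\operatorname{range}A^T,\qquad\gamma(t)=3(1-e^{-t}).$$

Hence $v(t)$ minimizes $[c_0+\gamma(t)c]^Tv+\Psi(v)/\xi$ over $\{v\in V:Av=Av(t)\}$. Moreover, $\frac\alpha2\|Av-b\|^2+3e^{-t}x_k$ is nonincreasing, so $\|Av(t)-b\|^2\le6/\alpha$.

Now let $\alpha=\xi\to\infty$. The function $\Psi$ is bounded, and the value of a linear program over $V$ is continuous on its set of feasible right-hand sides. At the time when $\gamma(t)=\gamma_l$, every limit point of $v(t)$ is therefore optimal for $c_0+\gamma_lc$. For sufficiently large gains, $x_1$ moves by at least $1/2$ between consecutive such times. Consequently,

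$$\int_0^\infty\|\dot v\|\,dt\ge2^{k-2}=2^{(n-4)/3}.$$

Thus the constant in (22) cannot be subexponential in $n$, even for the original network with integer constraint coefficients of size at most 3.

## VII. Conclusions

For constraint matrices without zero columns, the bounded continuous thresholds that make the network converge for all admissible activations and initial states have been characterized. For locally Lipschitz thresholds whose drifts change sign finitely often, the trajectory length has been bounded with a constant that depends only on the constraint matrix. In particular, the convergence theorem of [2] holds with a uniform length bound, even when the neurons have different activations and decay rates.

These bounds concern the distance traveled and give no settling time. For integer coefficients of size at most 3, the worst-case constant in (22) lies between $2^{\Omega(n)}$ and $2^{O(n^3\log n)}$. Its exact growth is not determined here.
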